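# Distinct coefficients in facets of the continuous knapsack set

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous knapsack set is defined by one covering constraint, with positive rational data, on $n$ non-negative integer variables and any number of bounded non-negative continuous variables. Dash, Günlük and Wolsey (2016) proved that the continuous variables have at most $2^n-n$ different non-zero coefficients in a facet-defining inequality, and at most one when $n=2$. We first lower the general bound to $2^n-2n+1$, which includes their bound for $n=2$. We then construct, for every $n\ge 2$, a set with a facet that has $3\cdot 2^{n-2}-n$ different non-zero coefficients on the continuous variables. The largest possible number is therefore $\Theta(2^n)$, and it is determined to within a factor of $4/3$. The two bounds agree for $n=2$ and $n=3$. In particular, when $n=3$ every non-trivial facet comes from a set with at most three continuous variables, and a small example shows that two are not enough.

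## 1 Introduction

We consider the continuous knapsack set

$$S=\Big\{(x,y)\in\mathbb R^m\times\mathbb Z^n:\ \sum_{i=1}^m x_i+\sum_{j=1}^n c_jy_j\ge b,\ \ u\ge x\ge 0,\ \ y\ge 0\Big\},$$

where $u$, $c$ and $b$ are positive and rational. Let $\kappa(n)$ be the largest number of distinct non-zero entries of $\alpha$ in an inequality

$$\alpha x+\gamma y\ge\beta \tag{1}$$

that defines a facet of $\mathit{conv}(S)$. The maximum is taken over all $m$ and all data. Continuous variables with equal coefficients can be merged, and those with coefficient zero can be fixed. Thus $\kappa(n)$ measures how many continuous variables must be considered at a time to obtain all facets.

Dash, Günlük and Wolsey [7] showed that $\kappa(n)\le 2^n-n$. By a separate planar argument they proved that $\kappa(2)=1$, which is the basis of their description of $\mathit{conv}(S)$ for $n=2$. They also gave an example with $n=3$ and two distinct coefficients, so that $2\le\kappa(3)\le 5$. We improve their upper bound and show that the new bound is close to best possible. More precisely, we prove that

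$$3\cdot 2^{n-2}-n\ \le\ \kappa(n)\ \le\ 2^n-2n+1\qquad\text{for all } n\ge 2.$$

Section 2 contains the upper bound. We relax the constraints $y\ge0$ as far as the validity of (1) allows. The points that block further relaxation lie in parity classes that contain no point of the facet, and counting these classes gives the bound. For $n=2$ this is a short new proof that $\kappa(2)=1$.

The lower bound takes two steps. In Section 3 we construct $3\cdot2^{n-2}$ points of an $n$-dimensional lattice that project onto the graph of a concave function. In this construction, $n-1$ linear inequalities exclude every lattice point that projects below the graph. In Section 4 we turn these inequalities into non-negativity constraints, and the slopes of the function into the coefficients $\alpha_i$ of a facet.

In Section 5 we combine the bounds and obtain $\kappa(3)=3$. We also give a facet attaining this value that can be checked by hand. For $n\ge4$ the two bounds differ, and we do not determine $\kappa(n)$ exactly.

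Throughout, $e$ is an all-ones vector, $\bar e_j$ is the $j$th unit vector of $\mathbb R^n$, and $a^+=\max\{a,0\}$. A point $(x,y)$ is *integral* if $y\in\mathbb Z^n$. As in [7], $ex+cy\ge b$ is the *capacity inequality*, and a facet is *non-trivial* if it is defined neither by this inequality nor by a bound on a variable.

### 1.1 Related Literature

Magnanti, Mirchandani and Vachani [10] described the convex hull of the single arc flow set, a case of $S$ with $n=1$. The description for $n=2$ in [7] reduces the problem to sets analyzed by Agra and Constantino [1]. For divisible capacities, Wolsey and Yaman [15] showed that the continuous variables need only the coefficients $0$ and $1$, and Chen and Dai [5] gave combinatorial separation algorithms. Facets of mixed-integer knapsack sets obtained by lifting are studied by Atamtürk [2] and by Richard, de Farias and Nemhauser [11]. For general capacities, we know of no earlier improvement of the bound $2^n-n$ and no earlier exponential lower bound on $\kappa(n)$.

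The bound in [7] comes from counting parity classes of points on a facet. This idea goes back to the integer Helly theorem of Doignon [8], Bell [4] and Scarf [12]. Moving constraints outward until they are blocked by integer points is a standard step in proofs of that theorem. Our upper bound combines the two devices and uses the single capacity inequality to control the number of blocking points.

Placing two copies of a configuration in adjacent lattice hyperplanes is also a known device. Choi, Lam and Reznick [6] use it, with a unimodular change of one copy, to construct lattice polytopes with distinct pair-sums. Kaibel and Weltge [9] cut $\{0,1\}^d$ out of $\mathbb Z^d$ with $d+1$ inequalities. Averkov, Keil and Weltge [3] bound the relaxation complexity of the standard simplex by a doubling step that costs four inequalities. Our doubling step costs one dimension and one inequality, and it keeps the points on a concave curve. The perturbation in Lemma 4.1 is of the kind used by Sloane, Vaishampayan and Costa [14] to approximate lattices by projections of $\mathbb Z^n$.

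## 2 An upper bound on the number of distinct coefficients

In this section (1) is a fixed facet-defining inequality, and $k$ is the number of distinct non-zero entries of $\alpha$. The polyhedron $\mathit{conv}(S)$ is full-dimensional, because $S$ contains every integral point with $0\le x\le u$ and $y\ge\lceil b/c_1\rceil\bar e_1$. Hence the points of $S$ at which (1) is tight have an affine hull of dimension $m+n-1$.

If $\alpha_i<0$ for some $i$, then every tight point has $x_i=u_i$, since otherwise increasing $x_i$ would violate (1). In that case (1) is a multiple of $-x_i\ge-u_i$ and $k=1$. We therefore assume that $\alpha\ge0$.

### 2.1 Relaxing the non-negativity constraints

For $d\in(\mathbb Z_+\cup\{\infty\})^n$ let

$$S(d)=\{(x,y)\in\mathbb R^m\times\mathbb Z^n:\ ex+cy\ge b,\ \ u\ge x\ge0,\ \ y\ge-d\},$$

so that $S(0)=S$.

**Lemma 2.1.** *There is a vector $d$ such that (1) is valid for $S(d)$ and, for each $j$ with $d_j<\infty$, some point $q^j\in S(d+\bar e_j)$ violates (1).*

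*Proof.* Start with $d=0$ and treat $j=1,\dots,n$ in turn, keeping the other entries fixed. If (1) is valid for every finite value of $d_j$, set $d_j=\infty$, which preserves validity. Otherwise give $d_j$ the largest value for which (1) is valid, and choose a violating point $q^j\in S(d+\bar e_j)$. Later steps only enlarge $S(d+\bar e_j)$. □

Fix such a vector $d$ and such points $q^j$, and define

$$J=\{j:d_j<\infty\},\qquad F=\{(x,y)\in S(d):\alpha x+\gamma y=\beta\},$$

$$G=\{g\in\mathbb Z^n:\ cg=0,\ g_j=0\text{ for all }j\in J\},\qquad r=\min\{|J|+1,\,n\}.$$

We say that two integral points $(x,y)$ and $(x',y')$ are in the same *class* if $y-y'\in G+2\mathbb Z^n$. When $|J|\ge n-1$ we have $G=\{0\}$, and these are the usual parity classes.

**Lemma 2.2.** *The following statements hold.*

*(a) The lattice $G$ has rank $n-r$, and there are $2^r$ classes.*

*(b) For $g\in G$, translation by $(0,g)$ preserves $S(d)$, the sets $S(d+\bar e_j)$ for $j\in J$, and the value of $\alpha x+\gamma y$.*

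*(c) If $p$ and $p'$ are in the same class, then for some $g\in G$ the midpoint of $p$ and $p'+(0,g)$ is integral.*

*Proof.* (a) As $c>0$, the rational equations defining $G$ have rank $r$. Since $G$ consists of all their integer solutions, $\mathbb Z^n/G$ is torsion-free and hence isomorphic to $\mathbb Z^r$. The classes correspond to the elements of $\mathbb Z^r/2\mathbb Z^r$.

(b) The sets are preserved by the definition of $G$. If $p\in F$, then both points $p\pm(0,g)$ lie in $S(d)$ and satisfy (1). Hence $\gamma g=0$.

(c) Choose $g\in G$ so that the $y$-parts of $p$ and $p'+(0,g)$ differ by an element of $2\mathbb Z^n$. □

### 2.2 Counting parity classes

We count separately the classes of the points $q^j$ and the classes that meet $F$.

**Lemma 2.3.** *The points $q^j$, $j\in J$, lie in $|J|$ different classes, and none of these classes meets $F$.*

*Proof.* Suppose that $q^j$ is in the same class as $p$, where either $p\in F$ or $p=q^i$ with $i\ne j$. By Lemma 2.2(b) and (c), we may translate $p$ so that the midpoint $(\bar x,\bar y)$ of $q^j$ and $p$ is integral. This midpoint satisfies the capacity inequality and the bounds on $x$, and it violates (1).

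Let $l\in J$. At most one of the two points has $y_l<-d_l$, and such a point has $y_l=-d_l-1$. Therefore $\bar y_l\ge-d_l-\frac12$, and integrality gives $\bar y_l\ge-d_l$. Thus $(\bar x,\bar y)\in S(d)$, which contradicts the validity of (1) for $S(d)$. □

**Lemma 2.4.** *The set $F$ meets at least $k+r$ classes.*

*Proof.* Let $a_1<\dots<a_k$ be the positive values taken by the entries of $\alpha$, and let $a_0=0$. Put

$$U_l=\sum_{i:\,\alpha_i=a_l}u_i\quad(0\le l\le k),\qquad w_l(x)=\sum_{i:\,\alpha_i=a_l}x_i\quad(1\le l\le k).$$

Let $\bar F\subseteq\mathbb R^{k+n}$ be the image of $F$ under the linear map $(x,y)\mapsto(w(x),y)$. The kernel of this map has dimension $m-k$, so the affine hull of $\bar F$ has dimension at least $k+n-1$.

Consider $(x,y)\in F$ with $w_l(x)>0$. The capacity inequality is tight at this point, since otherwise a variable with coefficient $a_l$ could be decreased. Moreover, every continuous variable with a smaller coefficient is at its upper bound, since otherwise weight could be shifted to it. Either change would give a point of $S(d)$ violating (1). It follows that every $(x,y)\in F$ satisfies

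$$w_l(x)=\min\big\{U_l,\ (b-cy-U_0-\dots-U_{l-1})^+\big\}\qquad(1\le l\le k).$$

As the data are rational, $\bar F\subseteq\frac1Q\mathbb Z^{k+n}$ for some positive integer $Q$.

Suppose that $F$ meets $\nu$ classes, and choose a representative in $F$ from each. Let $H$ be the affine hull of their images in $\bar F$, plus the linear span of $\{0\}\times G$. This is a rational affine space of dimension at most $\nu-1+n-r$. We claim that $\bar F\subseteq H$.

If not, there is an affine function $\ell$ with integer coefficients that vanishes on $H$ but not on all of $\bar F$. Its values on $\bar F$ lie in $\frac1Q\mathbb Z$. We can therefore choose $p\in F$ whose image has the smallest non-zero value of $|\ell|$. Let $p'$ be the representative of the class of $p$, translated as in Lemma 2.2(c). Then $p'\in F$, and its image lies in $H$. The midpoint of $p$ and $p'$ is integral, so it belongs to $F$. The value of $\ell$ at its image is half the value at the image of $p$, contrary to the choice of $p$.

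Hence $k+n-1\le\nu-1+n-r$, that is, $\nu\ge k+r$. □

**Theorem 2.5.** *For every $n\ge1$, the vector $\alpha$ in a facet-defining inequality (1) for $\mathit{conv}(S)$ has at most $2^n-2n+1$ distinct non-zero entries.*

*Proof.* The bound is at least $1$, so we may assume $\alpha\ge0$ as above. Lemmas 2.2(a), 2.3 and 2.4 give $k+r+|J|\le2^r$. Since $|J|\ge r-1$, we obtain $k\le2^r-2r+1$. The right-hand side is non-decreasing over the integers $r\ge1$, and $1\le r\le n$. □

## 3 Concave chains of lattice points

We now build the configurations behind the lower bound. Let $n\ge2$ and put $N_n=3\cdot2^{n-2}$. In this section a point of $\mathbb R^n$ is written $(t,z)$, with $t\in\mathbb R$ and $z\in\mathbb R^{n-1}$.

A *grid* is the image of $\mathbb Z^n$ under an invertible affine map with rational coefficients. All piecewise linear functions have finitely many pieces and rational coefficients. A *breakpoint* is a point at which the slope changes.

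### 3.1 Definition and the case $n=2$

**Definition 3.1.** Let $N=N_n$. An *$n$-chain* consists of a grid $\Lambda\subseteq\mathbb R^n$, a concave piecewise linear function $h:\mathbb R\to\mathbb R$, and points $p^i=(t_i,z^i)\in\Lambda$, $i=1,\dots,N$, with $z^i\ge0$ and $0=t_1<\dots<t_N$, such that:

(a) Every $(t,z)\in\Lambda$ with $z\ge0$ satisfies $ez\ge h(t)$, and equality holds at $p^1,\dots,p^N$.

(b) The leftmost slope of $h$ is positive and the rightmost slope is negative. The breakpoints of $h$ are the numbers $t_{3i+1}$ for $1\le i<N/3$, together with one point in each open interval $(t_{3i-1},t_{3i})$ for $1\le i\le N/3$.

(c) For $2\le r\le n$, the affine hull of $p^1,\dots,p^{N_r}$ has dimension $r$. If $r<n$, it does not contain $p^{N_r+1}$.

Condition (a) will give a valid inequality. Conditions (b) and (c) will be used to make it facet-defining.

**Lemma 3.2.** *A $2$-chain exists.*

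*Proof.* Take

$$\Lambda=\{(t,z)\in\mathbb Z^2:\ t\equiv z \pmod 2\},\qquad h(t)=\min\{t,\ 4-2t\},$$

and the points $(0,0)$, $(1,1)$, $(2,0)$. The only integer $t$ with $h(t)>0$ is $t=1$. There $z$ is odd, so $z\ge0$ implies $z\ge1=h(1)$. The three points lie on the graph of $h$ and are not collinear. The only breakpoint is $4/3\in(t_2,t_3)$. □

### 3.2 Doubling a chain

The next construction places two oppositely sheared copies of a chain in adjacent layers of a new grid. The shears make one copy of $h$ increasing and the other decreasing, so that the two copies join into a single concave function.

**Lemma 3.3.** *If an $n$-chain exists, then an $(n+1)$-chain exists.*

*Proof.* Let $\Lambda$, $h$, $p^1,\dots,p^N$ be an $n$-chain. Write $z=(w,a)$, where $a$ is the last coordinate of $z$, and likewise $z^i=(w^i,a_i)$. The vector $w$ is empty when $n=2$.

As $\Lambda$ is a grid, there is a positive integer $Q$ with $Q\Lambda\subseteq\mathbb Z^n$ and $\Lambda+Q\mathbb Z^n=\Lambda$. Let $\theta$ be a multiple of $Q^2$ that exceeds the absolute value of every slope of $h$. Then $\theta t\in Q\mathbb Z$ at every point of $\Lambda$, and so

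$$(t,w,a)\in\Lambda\quad\Longrightarrow\quad(t,w,a\pm\theta t)\in\Lambda. \tag{2}$$

Put $T=t_N+1$ and $H=\max h$, which is finite by (b). Choose rational numbers $A$ and $B$ with

$$B-A=h(T)+\theta T-h(0),\qquad A\ge0,\qquad B\ge\theta t_N,\qquad A+B\ge H. \tag{3}$$

This is possible because $A$ and $B$ can be increased together. Define

$$\Phi(t,w,a,v)=\Big(t+Tv,\ \ w,\ \ \frac{a-\theta t}{2}+Bv,\ \ \frac{a+\theta t}{2}+A(1-v)\Big).$$

The determinant of the linear part of $\Phi$ is $-(A+B+\theta T)/2\ne0$. Hence $\Lambda'=\Phi(\Lambda\times\mathbb Z)$ is a grid in $\mathbb R^{n+1}$.

Next define

$$h_0(t)=h(t)+\theta t+A,\qquad h_1(t)=h(t-T)-\theta(t-T)+B,\qquad h'=\min\{h_0,h_1\},$$

and, for $i=1,\dots,N$,

$$\begin{aligned}
\hat p^{\,i}&=\Phi(t_i,w^i,a_i+\theta t_i,0)=\big(t_i,\ w^i,\ a_i/2,\ a_i/2+\theta t_i+A\big),\\
\hat p^{\,N+i}&=\Phi(t_i,w^i,a_i-\theta t_i,1)=\big(t_i+T,\ w^i,\ a_i/2-\theta t_i+B,\ a_i/2\big).
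\end{aligned}$$

These $2N=N_{n+1}$ points lie in $\Lambda'$ by (2) and are non-negative by (3). Their first coordinates start at $0$ and increase strictly. We verify the three conditions for $\Lambda'$, the concave function $h'$, and these points.

*Condition (b).* By the choice of $\theta$, all slopes of $h_0$ are positive and all slopes of $h_1$ are negative. By (3), $h_0(T)=h_1(T)$. Thus $h'=h_0$ on $(-\infty,T]$ and $h'=h_1$ on $[T,\infty)$.

All breakpoints of $h$ lie in $(0,t_N)$. The breakpoints of $h'$ are therefore those of $h$, their translates by $T$, and $T$ itself. Since $T$ is the first coordinate of $\hat p^{\,N+1}$ and $N$ is a multiple of $3$, condition (b) holds.

*Condition (a).* Let $(t',z')=\Phi(t,w,a,v)$ with $(t,w,a)\in\Lambda$, $v\in\mathbb Z$ and $z'\ge0$. Then

$$w\ge0,\qquad a\ge\theta t-2Bv,\qquad a\ge-\theta t+2A(v-1), \tag{4}$$

and

$$ez'=ew+a+A+(B-A)v.$$

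We show that $ez'\ge h'(t')$ by distinguishing four cases.

Case 1: $v=0$. By (2) and (4), condition (a) of the given chain applies to $(t,w,a-\theta t)$. It gives $ew+a\ge h(t)+\theta t$, and hence $ez'\ge h_0(t')$.

Case 2: $v=1$. The same condition applies to $(t,w,a+\theta t)$. It gives $ez'\ge h(t)-\theta t+B=h_1(t')$.

Case 3: $v\le-1$. Here $t'\le t$. Using $w\ge0$, the first lower bound on $a$ in (4), and (3), we get

$$ez'\ \ge\ \theta t+A-(A+B)v\ \ge\ \theta t'+A+H\ \ge\ h_0(t').$$

Case 4: $v\ge2$. Here $t'-T\ge t$. The second lower bound on $a$ gives

$$ez'\ \ge\ -\theta t+B+(A+B)(v-1)\ \ge\ -\theta(t'-T)+B+H\ \ge\ h_1(t').$$

At $\hat p^{\,i}$ we have $ez'=ez^i+\theta t_i+A=h_0(t_i)=h'(t_i)$. At $\hat p^{\,N+i}$ we have $ez'=ez^i-\theta t_i+B=h_1(t_i+T)=h'(t_i+T)$. So equality holds at all $2N$ points.

*Condition (c).* The points $\hat p^{\,1},\dots,\hat p^{\,N}$ are the images of $p^1,\dots,p^N$ under an injective affine map. They inherit the properties in (c), and their affine hull is the hyperplane $\Phi(\mathbb R^n\times\{0\})$. The point $\hat p^{\,N+1}$ lies outside this hyperplane, which gives the remaining requirements for $r=n$ and $r=n+1$. □

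Lemmas 3.2 and 3.3 give the following result by induction.

**Theorem 3.4.** *An $n$-chain exists for every $n\ge2$.*

## 4 Facets with many distinct coefficients

Fix $n\ge2$ and an $n$-chain $\Lambda$, $h$, $p^1,\dots,p^N$, where $N=N_n$. We construct a set $S$ with $n$ integer and $m=N-n$ continuous variables, together with a facet whose coefficients $\alpha_1,\dots,\alpha_m$ are positive and distinct.

### 4.1 Choosing the integer variables

The functions $z_1,\dots,z_{n-1}$ need not be part of an integer coordinate system for $\Lambda$, even after scaling. We show that a small perturbation repairs this without introducing a point below the graph of $h$.

**Lemma 4.1.** *There is an invertible rational affine map $y\mapsto(t(y),z(y))$ that takes $\mathbb Z^n$ onto $\Lambda$ and has the following properties:*

*(i) $t(y)=cy+t(0)$ for some $c>0$;*

*(ii) the preimages $y^1,\dots,y^N$ of $p^1,\dots,p^N$ are non-negative;*

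*(iii) $ez(y)\ge h(t(y))$ for all $y\in\mathbb Z^n_+$.*

*Proof.* Start with any invertible rational affine map $\xi\mapsto(t(\xi),z(\xi))$ taking $\mathbb Z^n$ onto $\Lambda$. A rational matrix of full row rank can be made lower triangular by unimodular column operations (the Hermite normal form, see [13, Chapter 4]). We may therefore assume that $z_j$ depends only on $\xi_1,\dots,\xi_j$. Let $\xi^i$ be the preimage of $p^i$. Let $Q$ be a positive integer such that each $Qz_j$ has integer coefficients, including its constant term.

For a positive integer $K$, define

$$\eta_j(\xi)=K\big(2Qz_j(\xi)+1\big)+\xi_{j+1}\qquad(1\le j\le n-1),$$

$$P_K=\{\xi\in\mathbb R^n:\ \eta(\xi)\ge0,\ \ ez(\xi)\le h(t(\xi))\}.$$

We first claim that there is a number $R$ with $P_K\subseteq[-R,R]^n$ for all sufficiently large $K$. Otherwise there is a sequence of points $\xi\in P_K$ along which $K\to\infty$, $\|\xi\|\to\infty$ and $\xi/\|\xi\|\to\rho\ne0$. Write $\bar t$ and $\bar z$ for the linear parts of $t$ and $z$. Dividing $\eta(\xi)\ge0$ by $K\|\xi\|$ and taking limits gives $\bar z(\rho)\ge0$.

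Let $\sigma'>0>\sigma''$ be the leftmost and rightmost slopes of $h$. A concave piecewise linear function lies below the extension of each of its pieces, so the last constraint of $P_K$ gives

$$0\ \le\ e\bar z(\rho)\ \le\ \min\{\sigma'\bar t(\rho),\ \sigma''\bar t(\rho)\}.$$

This forces $\bar t(\rho)=0$ and $\bar z(\rho)=0$. Hence $\rho=0$, a contradiction, and the claim follows.

Fix such a $K$ that also exceeds $R$ and the absolute values of all coordinates of $\xi^1,\dots,\xi^N$. Then $\eta(\xi^i)\ge0$, and so $\xi^i\in P_K$, for every $i$. We next show that

$$ez(\xi)\ge h(t(\xi))\quad\text{for all }\xi\in\mathbb Z^n\text{ with }\eta(\xi)\ge0. \tag{5}$$

This is immediate if $\xi\notin P_K$. If $\xi\in P_K$, then $2Qz_j(\xi)+1\ge-R/K>-1$ for each $j$. The integer $Qz_j(\xi)$ is therefore non-negative, and (5) follows from Definition 3.1(a).

Each $\eta_j$ is the sum of $\xi_{j+1}$ and an affine function of $\xi_1,\dots,\xi_j$ with integer coefficients. Hence $\xi\mapsto(\eta_1,\dots,\eta_{n-1},\xi_1)$ is an affine bijection of $\mathbb Z^n$. In these coordinates write

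$$t=\delta_0+\sum_{j=1}^{n-1}\delta_j\eta_j+\delta_n\xi_1.$$

If $\delta_n=0$, then $t$ is constant on the line through $\xi^1$ on which $\eta$ is constant. The function $ez$ is non-increasing along one of the two half-lines starting at $\xi^1$, so this half-line lies in $P_K$. As $P_K$ is bounded, we conclude that $\delta_n\ne0$.

Finally, for integers $L$ and $L'$, put

$$y_j=\eta_j\quad(j<n),\qquad y_n=\operatorname{sign}(\delta_n)\,\xi_1-L\sum_{j=1}^{n-1}\eta_j+L'.$$

This is again an integer coordinate system. The coefficients of $t$ in it are $c_n=|\delta_n|$ and $c_j=\delta_j+L|\delta_n|$ for $j<n$. Choose $L$ large enough for (i), and then $L'$ large enough for (ii). Property (iii) follows from (5). □

From now on we use these coordinates and write $s(y)=ez(y)$. Thus $t(y^i)=t_i$ and $s(y^i)=h(t_i)$.

### 4.2 Choosing the continuous variables

There will be one continuous variable for each breakpoint of a concave function. We first cut off some corners of $h$ to obtain the required number of breakpoints. Put $t_{N+1}=\infty$.

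**Lemma 4.2.** *There is a concave piecewise linear function $f\le h$ with $f(t_i)=h(t_i)$ for $i=1,\dots,N$ that has exactly $m=N-n$ breakpoints $\tau_1<\dots<\tau_m$, all in $(t_1,t_N)$. With $\tau_0=t_1$, it satisfies:*

*(i) each interval $[\tau_{k-1},\tau_k]$, $1\le k\le m$, contains two of the numbers $t_i$;*

*(ii) if $i=N_r$ with $2\le r\le n$, then $f$ has exactly one breakpoint in $(t_{i-2},t_{i+1})$, and it lies in $(t_{i-1},t_i)$.*

*Proof.* For each $j\in\{1,\dots,2^{n-2}\}$ other than the $n-1$ numbers $1,2,4,\dots,2^{n-2}$, replace $h$ on $[t_{3j-1},t_{3j}]$ by its chord. The slope of this chord lies strictly between the two slopes it replaces. The function therefore stays concave, and one breakpoint is exchanged for the two breakpoints $t_{3j-1}$ and $t_{3j}$. As $h$ has $2^{n-1}-1$ breakpoints, the resulting function $f$ has

$$(2^{n-1}-1)+\big(2^{n-2}-(n-1)\big)=N-n$$

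breakpoints.

Every piece of $f$ except the last contains one of the pairs $\{t_{3j-2},t_{3j-1}\}$, $\{t_{3j-1},t_{3j}\}$ or $\{t_{3j},t_{3j+1}\}$. This gives (i). No replacement was made for $j=N_r/3=2^{r-2}$, so (ii) follows from Definition 3.1(b). In particular, the first and last breakpoints of $h$ are unchanged, and they lie in $(t_1,t_N)$. □

Let $\sigma_k$ be the slope of $f$ on $[\tau_{k-1},\tau_k]$, and let $\sigma$ be its slope on $[\tau_m,\infty)$. Define

$$u_k=\tau_k-\tau_{k-1},\qquad\alpha_k=\sigma_k-\sigma\qquad(1\le k\le m),\qquad b=\tau_m-t(0).$$

Then $u>0$ and $\alpha_1>\dots>\alpha_m>0$. Also $b>0$, because $t(0)\le t(y^1)=\tau_0<\tau_m$. Let $S$ be the continuous knapsack set with the rational data $u$, $c$, $b$. Its capacity inequality reads $ex+t(y)\ge\tau_m$. We consider the inequality

$$\alpha x+s(y)-\sigma t(y)\ \ge\ f(\tau_m)-\sigma\tau_m, \tag{6}$$

which has the form (1) once the constant terms are moved to the right. For $t\ge\tau_0$ define $x(t)\in\mathbb R^m$ by

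$$x_k(t)=\min\{u_k,\ (\tau_k-t)^+\}.$$

**Lemma 4.3.** *Inequality (6) is valid for $S$. The points $(x(t_i),y^i)$, $i=1,\dots,N$, belong to $S$ and satisfy it with equality.*

*Proof.* Let $t\ge\tau_0$. The vector $x(t)$ has sum $(\tau_m-t)^+$ and fills the variables in order of increasing $\alpha_k$. It therefore minimizes $\alpha x$ subject to $ex\ge\tau_m-t$ and $0\le x\le u$. Moreover,

$$\alpha x(t)+f(t)-\sigma t=f(\tau_m)-\sigma\tau_m. \tag{7}$$

Indeed, the two sides agree at $t=\tau_m$, and the left-hand side has slope zero on each interval $[\tau_{k-1},\tau_k]$ and on $[\tau_m,\infty)$.

Now let $(x,y)\in S$ and $t=t(y)$. Then $t\ge\tau_m-eu=\tau_0$, so $\alpha x\ge\alpha x(t)$. Lemmas 4.1 and 4.2 give $s(y)\ge h(t)\ge f(t)$. Together with (7), these inequalities prove (6).

The points $(x(t_i),y^i)$ lie in $S$ by Lemma 4.1(ii). They are tight by (7), since $s(y^i)=f(t_i)$. □

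### 4.3 The dimension of the face

**Theorem 4.4.** *For every $n\ge2$ there is a continuous knapsack set with $n$ integer variables and $3\cdot2^{n-2}-n$ continuous variables whose convex hull has a facet-defining inequality in which the coefficients of the continuous variables are positive and pairwise distinct.*

*Proof.* We show that (6) defines a facet. Let $\alpha'x+\psi(y)$, with $\psi$ affine, vanish at the $N$ points of Lemma 4.3. As $\mathit{conv}(S)$ is full-dimensional, it suffices to prove that this function is a multiple of the slack of (6).

By Lemma 4.2(ii) with $r=2$, the three points $(t_i,s(y^i))$, $i=1,2,3$, are not collinear. On $\{y^1,y^2,y^3\}$, the function $\psi$ therefore agrees with a linear combination of $s$, $t$ and $1$. After subtracting a multiple of the slack of (6), we may assume that

$$\psi(y^i)=\lambda t_i+\mu\qquad(i=1,2,3)$$

for some $\lambda$ and $\mu$. We must now show that $\alpha'=0$ and $\psi=0$.

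Put

$$\ell(y)=\psi(y)-\lambda t(y)-\mu,\qquad\varphi(t)=\alpha'x(t)+\lambda t+\mu\quad(t\ge\tau_0).$$

The function $\ell$ is affine. The function $\varphi$ is continuous and piecewise affine, and it can change slope only at $\tau_1,\dots,\tau_m$. By assumption,

$$\ell(y^i)+\varphi(t_i)=0\qquad(1\le i\le N). \tag{8}$$

Let $E_r$ be the affine hull of $y^1,\dots,y^{N_r}$. We prove by induction on $r$ that $\ell$ vanishes on $E_r$. This holds for $r=2$ by construction. Suppose that it holds for some $r<n$, and let $i=N_r$. By (8), $\varphi$ vanishes at $t_{i-2}$, $t_{i-1}$ and $t_i$.

Let $\tau\in(t_{i-1},t_i)$ be the breakpoint in Lemma 4.2(ii). On $[t_{i-2},\tau]$ the function $\varphi$ is affine and has two zeros, so $\varphi(\tau)=0$. On $[\tau,t_{i+1}]$ it is affine and vanishes at $\tau$ and $t_i$, so $\varphi(t_{i+1})=0$. Now (8) gives $\ell(y^{i+1})=0$. By Definition 3.1(c), $E_{r+1}$ is the affine hull of $E_r\cup\{y^{i+1}\}$, which completes the induction.

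Since $E_n=\mathbb R^n$, we have $\ell=0$, and hence $\varphi(t_i)=0$ for $i=1,\dots,N$. By Lemma 4.2(i), $\varphi$ vanishes on $[\tau_0,\tau_m]$. On $[\tau_m,\infty)$ it equals $\lambda t+\mu$, and it vanishes at both $\tau_m$ and $t_N>\tau_m$. Thus $\lambda=\mu=0$, and so $\psi=0$. The slope of $\varphi$ on $[\tau_{k-1},\tau_k]$ is now $-\alpha'_k$, and therefore $\alpha'=0$. □

## 5 Concluding Remarks

Theorems 2.5 and 4.4 together give our main result.

**Theorem 5.1.** *For every $n\ge2$,*

$$3\cdot2^{n-2}-n\ \le\ \kappa(n)\ \le\ 2^n-2n+1.$$

*In particular, $\kappa(2)=1$, $\kappa(3)=3$ and $\kappa(n)=\Theta(2^n)$.*

The ratio of the two bounds is less than $4/3$ for every $n\ge2$, because

$$4(3\cdot2^{n-2}-n)-3(2^n-2n+1)=2n-3>0.$$

We also obtain the counterpart, for three integer variables, of the reduction to a single continuous variable in [7, Theorem 3.11]. Write $u(I)=\sum_{i\in I}u_i$.

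**Corollary 5.2.** *Let $n=3$. Every non-trivial facet of $\mathit{conv}(S)$ is defined by an inequality*

$$\sum_{l=1}^ka_l\sum_{i\in I_l}x_i+\gamma y\ge\beta\qquad\text{with } 0\le k\le3,$$

*where $I_1,\dots,I_k$ are disjoint non-empty subsets of $\{1,\dots,m\}$, the set $I_0$ consists of the remaining indices, and $\sum_{l=1}^ka_lw_l+\gamma y\ge\beta$ defines a facet of*

$$\mathit{conv}\big\{(w,y)\in\mathbb R^k\times\mathbb Z^3_+:\ ew+cy\ge b-u(I_0),\ \ 0\le w_l\le u(I_l)\text{ for }1\le l\le k\big\}.$$

*Proof.* By [7, Theorem 2.6], this representation holds for any $n$ when $a_1,\dots,a_k$ are the distinct non-zero entries of $\alpha$ and $I_l=\{i:\alpha_i=a_l\}$. Theorem 2.5 gives $k\le3$. □

Theorem 4.4 shows that three cannot be replaced by two. The following instance, obtained by carrying out one doubling with small numbers, shows this directly.

**Proposition 5.3.** *The inequality*

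$$13x_1+8x_2+5x_3+180y_1+565y_2+1470y_3\ge4590 \tag{9}$$

*defines a facet of the convex hull of*

$$S=\{(x,y)\in\mathbb R^3_+\times\mathbb Z^3_+:\ x_1+x_2+x_3+25y_1+80y_2+210y_3\ge651,\ \ x\le(6,9,6)\}.$$

*Proof.* Put $t=5y_1+16y_2+42y_3$. The capacity inequality becomes $ex+5t\ge651$, and the left-hand side of (9) becomes

$$13x_1+8x_2+5x_3+35t+5(y_1+y_2).$$

Every point of $S$ has $t\ge126$, since $ex\le21$. If $t\ge132$, then (9) holds because $35t\ge4620$. For each remaining value of $t$, the table gives the cheapest feasible $x$ and a vector $y$ that minimizes $y_1+y_2$.

| $t$ | $x$ | $y$ | why $y_1+y_2$ is smallest |
|---|---|---|---|
| 126 | $(6,9,6)$ | $(0,0,3)$ | $y\ge0$ |
| 127 | $(1,9,6)$ | $(1,5,1)$ | the other solutions are $(19,2,0)$, $(3,7,0)$, $(17,0,1)$ |
| 128 | $(0,5,6)$ | $(0,8,0)$ | the other solutions are $(16,3,0)$, $(14,1,1)$ |
| 129 | $(0,0,6)$ | $(9,0,2)$ | the other solutions are $(13,4,0)$, $(11,2,1)$ |
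| 130 | $(0,0,1)$ | $(6,1,2)$ | the other solutions are $(26,0,0)$, $(10,5,0)$, $(8,3,1)$ |
| 131 | $(0,0,0)$ | $(1,0,3)$ | $42$ does not divide $131$ |

In each row the left-hand side of (9) equals $4590$. Hence (9) is valid, and it is tight at these six points.

The $y$-parts of the first four points are affinely independent, since their differences from the first form a matrix of determinant $1$. These four points satisfy $x_3=6$, and the fifth does not. The first five satisfy the capacity inequality with equality, and the sixth does not. The six points are therefore affinely independent, and (9) defines a facet. □

The exact value of $\kappa(n)$ for $n\ge4$ is left open. In the first undecided case, Theorem 5.1 gives $\kappa(4)\in\{8,9\}$. Is $\kappa(n)=3\cdot2^{n-2}-n$ for every $n\ge2$? To prove this along the lines of Section 2 in the main case $r=n$, one would need $2^{n-2}$ classes that avoid the facet, whereas Lemma 2.3 guarantees only $n-1$.
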